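# On the Value of Clairvoyance in the Stochastic $k$-Server Problem with Server-Dependent Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the stochastic $k$-server problem with server-dependent costs, introduced by Cogill and Lall. Requests are drawn IID from a known distribution on a finite set, and each of $k\ge2$ servers has its own travel metric and its own processing costs. Cogill and Lall gave a decentralized policy whose average cost is at most twice that of the best state-feedback policy. We ask how this policy compares with a *clairvoyant* dispatcher, who knows all requests in advance.

We show that if the servers are of at most $q$ types, the ratio of long-run average costs is $O(q\log k)$ for all metrics and distributions. This is tight for fixed $q$, and was previously known for identical servers. Polynomial dependence on $q$ is unavoidable: for $2\le q\le k$ there are instances on which every causal policy, centralized or not, loses a factor $\Omega(\sqrt{q/\log q})$. For unrestricted fleets the worst-case ratio is therefore polynomial in $k$, with an exponent between $1/2$ and $1$. If all servers share one metric, the ratio is $O(\log k)$ for arbitrary processing costs.

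## 1 Introduction

The vehicles in a fleet are rarely interchangeable. Two sites which are close for an aircraft may be far apart for a truck, and a job which is cheap for one vehicle may be expensive for another. A simple way to operate such a fleet is to give each vehicle a fixed territory. This gives up coordination between the vehicles, and it makes no use of forecasts of individual requests. Cogill and Lall [7] showed that, for IID requests, the lack of coordination costs at most a factor of two, however different the vehicles are. This paper concerns the value of forecasts.

The underlying model is the $k$-server problem, in which each request must be visited by one of $k$ mobile servers. The ratio between the cost of a policy and that of a clairvoyant dispatcher is called the competitive ratio. For identical servers and arbitrary request sequences, recent preprints give a deterministic ratio of $k$ [6] and a randomized ratio of $O(\log^2k)$ [17]. The latter matches the lower bound of [3]. For IID requests, Christou [5] and Kumar, Levin, Naor and Panigrahi [15] showed that the median-based policy of [7] has ratio $O(\log k)$, and [5] obtains $(2+o(1))\ln k$. These two papers are the closest to ours. Both proofs delete surplus medians and send their requests to nearby medians, a step which requires interchangeable servers.

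When each server has its own metric, the problem is known as the generalized $k$-server problem [14]. It has been studied for arbitrary request sequences. On general metrics, a ratio depending only on $k$ was obtained very recently, and it grows very rapidly [1]. Hwang [11] showed that the randomized ratio is $\Theta(k\log k)$ on uniform metrics, and is already $\exp(\Theta(k))$ on weighted uniform metrics. We know of no analysis of the competitive ratio for IID requests.

Since the factor of two in [7] is unaffected by differences between the servers, one might expect the same of the logarithmic bound. In this paper we show that this holds for a bounded number of server types and fails in general. With $q$ types, the decentralized policy has ratio $O(q\log k)$. On some instances, no causal policy does better than $\Omega(\sqrt{q/\log q})$. The upper bound comes from counting the schedules available to a clairvoyant dispatcher. The lower bound comes from an instance in which one movement serves requests at many distance scales at once.

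## 2 Problem formulation

We use the model of [7, Section 5.1]. There are $k\ge2$ servers on a finite set $\mathcal S$. Server $i$ has a metric $d_i$ on $\mathcal S$ and a processing cost $c_i:\mathcal S\to\mathbb R_+$. Two servers have the same *type* if they have the same metric and the same processing cost.

The requests $s_1,s_2,\ldots$ are IID with known mass function $p$, and $s$ denotes a generic request. Each request is assigned to one server. If server $i$ is at $z$ and is assigned $s$, it moves to $s$ and pays $d_i(z,s)+c_i(s)$. We write $J(\mu)$ for the long-run expected cost per request of a policy $\mu$, and $\mu_*$ for an optimal state-feedback policy. Our bounds hold for every initial state, so we omit it from the notation.

Let $\mathrm{OPT}_T$ be the least cost of serving $s_1,\ldots,s_T$ in order, when the assignments and the initial positions are chosen with knowledge of the whole sequence. Let $D$ be the sum of the diameters of $d_1,\ldots,d_k$. Prescribing the initial positions adds at most $D$ to this cost. Hence $E[\mathrm{OPT}_T]+D$ is subadditive in $T$, and the *clairvoyant cost*
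$$J_c=\lim_{T\to\infty}E[\mathrm{OPT}_T]/T$$
exists and satisfies
$$E[\mathrm{OPT}_T]\ge TJ_c-D\quad\text{for all }T.\tag{1}$$

For a configuration $m\in\mathcal S^k$, define
$$g(m,s)=\min_i\{d_i(m_i,s)+c_i(s)\},\qquad M=\min_{m\in\mathcal S^k}E[g(m,s)].$$
A policy is *causal* if it does not use future requests. It may be centralized, randomized and history dependent. Under such a policy each request is independent of the current configuration, so each step costs at least $M$ in expectation.

Throughout, $\log$ has base two and $B(z,\rho)$ is a closed ball. All constants, including those in asymptotic notation, are absolute.

## 3 Main result

The decentralized policy $\mu_d$ of Cogill and Lall is obtained in two steps.

1. Choose medians $m^*\in\mathcal S^k$ with $E[g(m^*,s)]=M$.
2. Assign each location $s$ permanently to a server which attains the minimum in $g(m^*,s)$.

They proved [7, Section 5.1] that
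$$M\le J(\mu_*)\le J(\mu_d)\le 2M.\tag{2}$$
Our main result compares these quantities with $J_c$.

**Theorem 1.** *There is a constant $C$ such that, on every instance with at most $q$ server types,*
$$J(\mu_d)\le 2M\le Cq\log k\cdot J_c.$$

The proof uses three lemmas, which are proved in Sections 4 and 5. The first caps the cost of each request without losing much of $M$. It is the only one which involves $q$.

**Lemma 2.** *If $M>0$ and there are at most $q$ types, there is a function $h:\mathcal S\to\mathbb R_+$ such that $E[h(s)]\le5(k+1)^qM$ and*
$$E[\min\{g(m,s),h(s)\}]\ge M/6\quad\text{for all }m\in\mathcal S^k.$$

The second lemma provides a small set of *landmarks* for one server. However the server selects its requests, their capped distances to the landmarks are paid for by its travel, up to a small error.

**Lemma 3.** *Let $d$ be a metric on $\mathcal S$, let $P^0\subseteq\mathcal S$ be nonempty, let $H>0$ and $0<\varepsilon\le1$, and let $w:\mathcal S\to\mathbb R_+$ satisfy $E[w(s)]\le H$. There is a set $P\supseteq P^0$ with $|P|\le|P^0|+\varepsilon^{-2}$ for which the following holds. Put $e(s)=\min\{d(s,P),w(s)\}$. For every $T$ there is a random variable $Z\ge0$ with $E[Z]\le3\varepsilon HT$ such that, simultaneously for all $t_1<\cdots<t_n\le T$,*
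$$\sum_{j=1}^ne(s_{t_j})\le8\sum_{j=2}^nd(s_{t_{j-1}},s_{t_j})+Z+\operatorname{diam}(d).$$

The third lemma bounds the value of clairvoyance when each server is confined to a small set.

**Lemma 4.** *Let $P_1,\ldots,P_k\subseteq\mathcal S$ be nonempty sets of size at most $N$, where $N\ge2$. Let $G:\prod_iP_i\times\mathcal S\to\mathbb R_+$ satisfy*
$$|G(m,s)-G(m',s)|\le\max_id_i(m_i,m_i').\tag{3}$$
*Let $F_T$ be the minimum, over all $X_1,\ldots,X_T\in\prod_iP_i$, of*
$$\sum_{t=1}^TG(X_t,s_t)+\sum_{t=2}^T\sum_{i=1}^kd_i(X_{t-1,i},X_{t,i}).$$
*Then, for a constant $C_1$,*
$$\min_mE[G(m,s)]\le C_1\log(kN)\limsup_{T\to\infty}E[F_T]/T.$$

**Proof of Theorem 1.** We may assume $M>0$. Take $h$ from Lemma 2 and put $G=\min\{g,h\}$, which satisfies (3). Let $A=5(k+1)^q$. Apply Lemma 3 to each $d_i$ with $w=h$, $H=AM$, $P^0=\{m_1^*,\ldots,m_k^*\}$, and $\varepsilon$ to be chosen. This gives $P_i$, $e_i$ and $Z_i$, with $|P_i|\le N=k+\varepsilon^{-2}$.

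Fix an optimal clairvoyant schedule for $T$ requests, and let $z_1,z_2,\ldots$ be the requests served by server $i$. We follow this server with a shadow in $P_i$. The shadow starts at a landmark $y_1$ nearest to $z_1$, or anywhere if the server is unused. When $z_j$ is served, the shadow stays at $y_j=y_{j-1}$ if $d_i(y_{j-1},z_j)\le2d_i(z_j,P_i)$. Otherwise it moves to a landmark $y_j$ nearest to $z_j$.

When the shadow moves, put $a=d_i(y_{j-1},z_j)$ and $b=d_i(y_j,z_j)$. Since $a>2b$, the move has length at most $a+b\le3(a-b)$. Whether or not it moves, therefore,
$$d_i(y_{j-1},y_j)\le3\bigl(d_i(z_{j-1},z_j)+d_i(y_{j-1},z_{j-1})-d_i(y_j,z_j)\bigr).$$
Summing, the shadows travel at most three times as far as the servers, plus $3D$.

Let $X_t$ be the configuration of the shadows after request $t$. If server $i$ serves $s_t$, then
$$G(X_t,s_t)\le2e_i(s_t)+c_i(s_t).\tag{4}$$
Lemma 3 now gives $F_T\le19\,\mathrm{OPT}_T+2\sum_iZ_i+5D$. By Lemmas 2 and 4,
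$$M/6\le C_1\log(kN)\,(19J_c+6k\varepsilon AM).$$

Put $x=2kA$ and $\varepsilon=x^{-\gamma}$ with $\gamma\ge2$. Then $\log(kN)\le(2\gamma+1)\log x$, and
$$C_1\log(kN)\cdot6k\varepsilon A\le3C_1(2\gamma+1)2^{2-\gamma}.$$
This is at most $1/12$ for a large constant $\gamma$. Consequently
$$M=O(\log(2kA))\,J_c.\tag{5}$$
Since $\log(2kA)=O(q\log k)$, the theorem follows from (2). $\blacksquare$

## 4 Reducing the number of locations

In this section we prove Lemmas 2 and 3. The function $h$ plays a role like that of the sensitivity bounds used in clustering [16]. We construct it greedily, and the following lemma bounds the number of steps.

**Lemma 5.** *Suppose there are at most $q$ types. Let $m^1,\ldots,m^n\in\mathcal S^k$, $z_1,\ldots,z_n\in\mathcal S$ and $0\le u_1\le\cdots\le u_n$ satisfy*
$$g(m^b,z_a)\le u_a\ \text{ for }a<b,\qquad g(m^b,z_b)>3u_b\ \text{ for all }b.$$
*Then $n\le(k+1)^q$.*

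**Proof.** For $a<b$, say that server $i$ *covers* $(a,b)$ if $d_i(m_i^b,z_a)+c_i(z_a)\le u_a$. Every pair is covered. We show by induction on $j$ that a set of indices has size at most $(k+1)^j$ if at most $j$ types cover pairs within it. This is clear for $j=0$.

Let $b$ be the last index of the set. Divide the other indices $a$ into $k$ classes, according to a server which covers $(a,b)$. If $a<a'$ are both in the class of server $i$, then
$$d_i(z_a,z_{a'})+c_i(z_{a'})\le u_a+u_{a'}.$$
If a server of the same type as $i$ covered $(a,a')$, we would have $g(m^{a'},z_{a'})\le2u_a+u_{a'}\le3u_{a'}$, a contradiction. So at most $j-1$ types cover pairs within any one class. The set therefore has size at most $1+k(k+1)^{j-1}\le(k+1)^j$. $\blacksquare$

**Proof of Lemma 2.** Start with $h_0=0$. At step $a$, choose $m^a$ with
$$E[\min\{g(m^a,s),h_{a-1}(s)\}]<M/6,$$
and stop if there is no such configuration. Since $E[g(m^a,s)]\ge M$, there is $L_a>0$ for which $f_a=\min\{g(m^a,\cdot),L_a\}$ has mean exactly $M$. Set $h_a=\max\{h_{a-1},f_a/3\}$.

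Suppose $n$ steps are completed. Give $\mathcal S\times\mathbb R_+$ the product of $p$ and Lebesgue measure. The regions
$$\{(z,u):h_{a-1}(z)\le u<h_a(z)\},\qquad a=1,\ldots,n,$$
are disjoint, and each has measure at least $M/3-M/6=M/6$. Draw $(z_a,u_a)$ from the normalized measure on region $a$. Note that $3u_a<f_a(z_a)$.

Join distinct indices $a$ and $b$ by an edge if $u_a<f_b(z_a)$ or $u_b<f_a(z_b)$. The region under $f_b$ has measure $M$, so $\sum_a\Pr(u_a<f_b(z_a))\le6$ for each $b$. Some outcome therefore has at most $6n$ edges. By Turán's theorem, a graph of average degree at most $12$ has an independent set containing at least $1/13$ of its vertices.

Order such a set by nondecreasing $u_a$. If $a$ precedes $b$, then $f_b(z_a)\le u_a\le u_b<L_b$, and hence $g(m^b,z_a)=f_b(z_a)\le u_a$. Also $g(m^b,z_b)\ge f_b(z_b)>3u_b$. Lemma 5 gives $n\le13(k+1)^q$. The construction therefore stops, and the final function has mean at most $nM/3\le5(k+1)^qM$. $\blacksquare$

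For Lemma 3 we select disjoint balls in order of radius, in the manner of [4]. We then charge each request either to travel or to elapsed time, an idea which also appears in [5, 15]. We use Kingman's inequality [13]: if a random walk starts at zero and has IID increments of mean $-a<0$ and variance $\sigma^2$, its expected maximum is at most $\sigma^2/(2a)$.

**Proof of Lemma 3.** Call a ball *heavy* if the sum of $p(z)w(z)$ over it is at least $\varepsilon^2H$. Scan the heavy balls in order of nondecreasing radius, using only radii which occur as distances. Keep each ball which is disjoint from those already kept. At most $\varepsilon^{-2}$ are kept, and we form $P$ by adding their centers to $P^0$.

A heavy ball $B(z,\rho)$ meets a kept ball of radius at most $\rho$, so $d(z,P)\le2\rho$. Thus for $z\notin P$ the ball
$$W(z)=B(z,d(z,P)/3)$$
is not heavy.

For $t'\ne t$, let
$$\xi_{t,t'}=\min\{w(s_{t'}),e(s_t)\}\,\mathbf 1\{s_{t'}\in W(s_t)\}.$$
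Let $Z_t^+$ be the largest partial sum of $\xi_{t,t'}-2\varepsilon H$ along $t'=t+1,\ldots,T$, including the empty sum. Define $Z_t^-$ in the same way along $t'=t-1,\ldots,1$.

Given $s_t$, the variables $\xi_{t,t'}$ are IID, with mean at most $\varepsilon^2H$ and second moment at most $e(s_t)\varepsilon^2H$. They vanish if $s_t\in P$. Kingman's inequality gives $E[Z_t^\pm\mid s_t]\le\varepsilon e(s_t)/2$. Hence
$$Z=2\varepsilon HT+\sum_{t=1}^T(Z_t^++Z_t^-)$$
has mean at most $3\varepsilon HT$.

Now cut any subsequence of the requests into runs. A run which begins at $z$ continues while the requests lie within $\delta/7$ of $z$, where $\delta=d(z,P)$. The points of the run have distances to $P$ in $[6\delta/7,8\delta/7]$, and mutual distances at most $2\delta/7$.

Let $s_t$ maximize $e$ on the run. The whole run lies in $W(s_t)$, so every other request $s_{t'}$ of the run has $e(s_{t'})\le\xi_{t,t'}$. These requests contribute at most $Z_t^++Z_t^-$ plus $2\varepsilon H$ times the duration of the run. Over all runs, this is at most $Z$.

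Finally, $e(s_t)\le8\delta/7$, which is at most eight times the distance from $z$ to the beginning of the next run. For the last run we use $e(s_t)\le\operatorname{diam}(d)$. $\blacksquare$

## 5 Counting clairvoyant schedules

A schedule fixed in advance is unlikely to cost much less than its mean. To prove Lemma 4, we approximate every cheap schedule, at each distance scale, by one with a short description. This combines a union bound weighted by description length [2] with a sum over scales as in chaining [8]. The telescoping of ball sizes below is familiar from [9].

**Lemma 6.** *Let $(P,d)$ be a metric space with at most $N$ points, where $N\ge2$. Let $\mathcal R$ be a finite subset of $\{1,2,4,\ldots\}$, and let $T$ be a power of two. For each $r\in\mathcal R$ there is a prefix-free binary code whose words describe sequences in $(P\cup\{\mathrm{blank}\})^T$, with the following property. For every path $X\in P^T$ of total length $V$, there are words of lengths $\ell_r$, describing sequences $Y^r$, such that*

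1. *$d(Y_t^r,X_t)\le6r$ whenever $Y_t^r$ is not blank;*
2. *there are at most $V/2$ pairs $(r,t)$ with $Y_t^r$ blank;*
3. *$\sum_rr\ell_r=O\bigl(V\log(kN)+T/k+\log N\sum_rr\bigr)$.*

**Proof.** Put $\delta_t=d(X_{t-1},X_t)$, with $\delta_1=0$. Call an interval $I$ of times *busy* at scale $r$ if
$$\sum_{t\in I:\ \delta_t\ge r/N}\delta_t>r.$$
If $(t',t]$ is not busy, then $d(X_{t'},X_t)\le2r$. Indeed, after loops are erased fewer than $N$ steps remain, so those shorter than $r/N$ contribute at most $r$.

Any family of disjoint busy intervals has at most
$$n_r=\sum_{t:\ \delta_t\ge r/N}\min\{\delta_t/r,1\}$$
members. Treating $r\le\delta_t$ and $\delta_t<r\le N\delta_t$ separately gives
$$\sum_rrn_r\le V(\log N+3).\tag{6}$$

*Describing times.* Let $Q=4kN^3$. Let $\Delta_r$ be the least distance in $P$ which is at least $r/N$, or $\infty$ if there is none. Divide $\{1,\ldots,T\}$ into root intervals whose length is the largest power of two not exceeding $\min\{Q\Delta_r,T\}$. Repeatedly bisect every busy interval $I$ with $|I|>\max\{1,r/Q\}$.

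A leaf $I$ of the resulting forest is *blank* if it is busy and $|I|\le r/Q$. Every other leaf is *ordinary*. An ordinary leaf is a single time or is not busy, so $X$ has diameter at most $2r$ on it. The blank leaves have total length at most $\sum_rn_rr/Q\le V/2$, which will give property 2.

The forest and the kinds of its leaves are described with two bits per node. There are at most $1+2T/(Q\Delta_r)$ roots. Since $P$ has at most $N^2$ distances and $r\le N\Delta_r$, we have $\sum_rr/\Delta_r\le2N^3$. Thus
$$\sum_rr\cdot(\text{number of roots})\le\sum_rr+T/k.\tag{7}$$

To count bisections, fix a dyadic interval $I$ and let $r$ be the largest scale at which it is bisected. The sum of all such scales is at most $2r$. We have $r<Q|I|$, and every step with $\delta_t\ge r/N$ has $\delta_t\ge\Delta_r\ge|I|/Q$. Since $I$ is busy,
$$r\le\sum_{t\in I:\ \delta_t\ge|I|/Q}\min\{\delta_t,Q|I|\}.$$
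Each $t$ lies in one dyadic interval of each length. Summed over $I$, its contribution to the right side is at most $(2\log Q+3)\delta_t$. Therefore
$$\sum_rr\cdot(\text{number of bisections})\le2V(2\log Q+3).\tag{8}$$

*Describing positions.* Let $v(x,\rho)$ be the number of points of $P$ in $B(x,\rho)$. Scan $P$ in order of nonincreasing $v(\cdot,r)$, keeping each point which is more than $2r$ from those already kept. The balls of radius $r$ about the kept points are disjoint. Every $x$ has a kept point $\pi(x)$ within $2r$ for which $v(\pi(x),r)\ge v(x,r)$.

Set $y_1=\pi(X_1)$. Set $y_t=y_{t-1}$ if $d(y_{t-1},X_t)\le4r$, and otherwise *update* to $y_t=\pi(X_t)$. Let $Y^r$ be blank on the blank leaves. On an ordinary leaf, let it equal the value of $y$ at the first time of that leaf. This gives properties 1 and 2.

If $t$ is an update and $t'$ is the previous update, or time $1$, then $d(X_{t'},X_t)>2r$. So $(t',t]$ is busy, and there are at most $n_r$ updates.

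The codeword lists the forest and $y_1$. For each ordinary leaf it then gives, in unary, the number of updates not yet reported which occur by the first time of the leaf. It follows this with their new values. Each value has a flag bit which selects one of two formats.

If $\delta_t>r$, we use $\lceil\log N\rceil$ bits. Since $\sum_{r<\delta_t}r\le2\delta_t$, these values contribute $O(V\log N)$ to $\sum_rr\ell_r$.

If $\delta_t\le r$, then $d(y_{t-1},X_t)\le5r$ and $d(y_{t-1},y_t)\le7r$. The numbers $v(z,r)/v(y_{t-1},8r)$, over kept points $z$ within $7r$ of $y_{t-1}$, sum to at most one. By Kraft's theorem, $y_t$ can be described with at most
$$1+\log\frac{v(y_{t-1},8r)}{v(y_t,r)}\le1+\log\frac{v(X_t,13r)}{v(X_t,r)}$$
bits. Let $I_t$ be the set of $u\in(t',t]$ with $\delta_{u+1}+\cdots+\delta_t<r/2$. Then $\sum_{u\in I_t}\delta_u\ge r/2$, and $d(X_u,X_t)<r/2$ for $u\in I_t$. Hence
$$r\log\frac{v(X_t,13r)}{v(X_t,r)}\le2\sum_{u\in I_t}\delta_u\log\frac{v(X_u,16r)}{v(X_u,r/2)}.$$
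At a fixed scale the sets $I_t$ are disjoint. For fixed $u$, the logarithms on the right sum over $r$ to at most $5\log N$. These terms therefore contribute at most $10V\log N$.

Apart from $y_1$, the rest of the codeword has $O(1)$ bits per node and per update. Property 3 follows from (6), (7) and (8). A decoder can always tell where a word ends, so the code is prefix-free. $\blacksquare$

**Proof of Lemma 4.** We may rescale $G$ and the metrics by a common factor. It is therefore enough to prove $\min_mE[G(m,s)]=O(\log(kN))$ when $\limsup E[F_T]/T<1/2$. In that case $\Pr(F_T\le T)\ge1/2$ for large $T$. Let $T$ be a large power of two, and let $\mathcal R$ contain all powers of two from $1$ up to $1+\max G$.

For each $r$, concatenate the codes of Lemma 6 for the $k$ servers. A word of length $\ell$ describes a deterministic sequence $Y$, which we call defined at $t$ if no coordinate of $Y_t$ is blank. Let $U$ count the times at which $Y$ is defined and $G(Y_t,s_t)>7r$, and let $\bar U=E[U]$. Independence gives $E[2^{-U}]\le2^{-\bar U/2}$. By Markov's inequality,
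$$\bar U\le2(U+\ell+\log T)\tag{9}$$
fails with probability at most $2^{-\ell}/T$. By Kraft's inequality, (9) holds for all scales and all words with probability at least $1-|\mathcal R|/T$.

Fix a request sequence for which this happens and $F_T\le T$. Let $X$ attain $F_T$. Apply Lemma 6 to its coordinates, obtaining $Y^r,\ell_r,U_r,\bar U_r$ for the concatenated words. The total movement is at most $T$. Hence all $Y^r$ are defined on a common set of at least $T/2$ times, and
$$\sum_rr\ell_r=O(T\log(kN))+o(T).$$

By (3), $G(Y_t^r,s_t)>7r$ implies $G(X_t,s_t)>r$. It follows that
$$\sum_rrU_r\le2\sum_tG(X_t,s_t)\le2T.$$
Likewise, $G(X_t,z)>13r$ implies $G(Y_t^r,z)>7r$. At each time in the common set, therefore,
$$G(X_t,z)\le13+13\sum_rr\,\mathbf 1\{G(Y_t^r,z)>7r\}\quad\text{for all }z\in\mathcal S.$$
Average over $z$ with weights $p(z)$, sum over the common set, and apply (9). This gives
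$$\frac T2\min_mE[G(m,s)]\le13T+13\sum_rr\bar U_r=O(T\log(kN))+o(T).$$
Letting $T\to\infty$ completes the proof. $\blacksquare$

## 6 A lower bound

We now show that the factor $q$ in Theorem 1 cannot be replaced by a polylogarithmic one, even for centralized policies.

**Theorem 7.** *There is a constant $c>0$ such that, for all $k\ge2$ and $1\le q\le k$, some instance with $k$ servers, at most $q$ types and no processing costs has $M>0$ and*
$$M\ge c\left(\log k+\sqrt{\frac q{\log(q+1)}}\right)J_c.$$
*The same lower bound holds for the average cost of every causal policy.*

The logarithmic term is classical. For identical servers and uniform requests on $k+1$ equidistant points, $M/J_c=1+\frac12+\cdots+\frac1k$; see [10] and [15, Appendix A]. It remains to obtain the second term for large $q$.

We use servers which move in the supremum norm, so that they can change many coordinates for the price of one. Each block of coordinates deals with requests at one scale. Recursive constructions such as [12, 3] exploit a similar freedom of choice along a shortest path. The difficulty here is that small-scale requests must appear near the moving servers, although their distribution is fixed. We let them appear everywhere, and use further servers to make all but the nearby ones free. Each of these requests excludes one setting of a group of two-position servers, a device which goes back to [14].

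**Proof.** Let $n\ge2$ be the largest power of two with $4n^2\log(4n)+1\le q$, so that $n=\Theta(\sqrt{q/\log q})$. Put $K=16n^2$ and $r_j=K^j$. Let $\Sigma$ be an alphabet of $4n$ letters, and let $\mathbf e_\sigma$ be the unit vectors of $\mathbb R^\Sigma$. We first give each server a space of its own.

*Servers.* There are $2n$ *travelers*, indexed by $(\theta,a)\in\{0,1\}\times\{0,\ldots,n-1\}$. Each moves in $(\mathbb R^\Sigma)^n$ with the supremum norm. We call the $n$ factors *blocks*.

The other servers are *switches*, grouped in registers $0,\ldots,n-1$. A switch of register $j$ has positions $0,1,*_1,\ldots,*_{2k}$. The distance between $0$ and $1$ is $r_j$, and all other nonzero distances are $r_n$.

For $j\ge1$, register $j$ has $\log K+4n\log(4n)$ switches. Their bits store a digit $\nu_j\in\{0,\ldots,K-1\}$ in binary, and an ordered pair of letters for each traveler. The travelers and these registers use at most $4n^2\log(4n)$ servers. All remaining servers are placed in register $0$.

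*Requests.* For $1\le j\le n$, a level-$j$ *address* $\omega$ is a binary setting of registers $j,\ldots,n-1$. At level $n$ there is one address, which is empty. Given $\omega$ and an offset $\tau\in[0,r_j]$, define the *nominal value* of block $l>j$ of a traveler to be
$$(r_l-\tau_l)\mathbf e_\alpha+\tau_l\mathbf e_\beta,\qquad\tau_l=\tau+\sum_{i=j}^{l-1}\nu_ir_i,\tag{10}$$
where $(\alpha,\beta)$ is its pair of letters in register $l-1$. This value is $1$-Lipschitz in $\tau$.

A request is a tuple $(j,\omega,\sigma,\lambda)$ with $\sigma\in\Sigma$ and $1\le\lambda\le2k$. It names one point for each server.

- For traveler $(\theta,a)$, the blocks above $j$ have their nominal values at offset $ar_j/n$. Block $j$ is $r_j\mathbf e_\sigma$, and the lower blocks are zero.
- For a switch in register $j$ or above, the point is the opposite of its bit in $\omega$.
- For a switch in a register below $j$, the point is $*_\lambda$.

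For each pair $(j,\omega)$, let requests arrive in an independent Poisson process of rate $n/(4r_j)$, with $(\sigma,\lambda)$ uniform. Let $\Lambda$ be the total rate. The successive requests are IID.

Let $\mathcal S$ be the set of requests. For $s\ne s'$, let $d_i(s,s')$ be $1/\Lambda$ plus the distance between the points they name for server $i$. These are metrics. The switches of register $0$ all have the same metric, so there are at most $q$ types.

*Causal cost.* Fix a configuration and a level $j$. Read an address $\omega$ from registers $j,\ldots,n-1$, treating starred positions as $0$. Every switch in these registers is at distance at least $r_j$ from the level-$j$ requests with address $\omega$.

For at least half the values of $\lambda$, no switch is at $*_\lambda$. Each traveler has its block $j$ at distance less than $r_j/2$ from at most one point $r_j\mathbf e_\sigma$. So for at least half the letters, every traveler is at distance at least $r_j/2$. At least a quarter of the requests with address $\omega$ thus cost $r_j/2$ or more. Summing over the levels,
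$$\Lambda M\ge\sum_{j=1}^n\frac n{4r_j}\cdot\frac14\cdot\frac{r_j}2=\frac{n^2}{32}.\tag{11}$$

*A clairvoyant schedule.* Take a time horizon which is a multiple of $r_n$. Call $[br_j,(b+1)r_j)$ window $b$ of level $j$. For $j=n,n-1,\ldots,1$ in turn, we specify the motion of block $j$ of every traveler and, if $j>1$, the contents of register $j-1$.

When level $j$ is reached, registers $j,\ldots,n-1$ have been specified. Their contents are constant on level-$j$ windows and depend only on arrivals of higher levels. Call a level-$j$ request *live* if its address agrees with these registers when it arrives. Any other level-$j$ request finds a switch already at its named point. Conditional on all higher-level arrivals, the live requests form a Poisson process of rate $n/(4r_j)$.

Divide window $b$ into $n$ equal slots, numbered $0,\ldots,n-1$. We allocate its live requests by means of a queue which starts empty. At the end of slot $a$, the oldest request in the queue, if any, is removed and allocated to traveler $(b\bmod2,a)$. The queue is used only for planning, and every request will be served at its arrival time.

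Throughout window $b$, traveler $(b\bmod2,a)$ holds block $j$ at $r_j\mathbf e_\sigma$, where $\sigma$ is the letter of its allocated request. During windows of the other parity, the block moves linearly from its previous value to its next one. A default letter is used when there is no allocated request, and at the ends of the horizon.

Register $j-1$ records, for each traveler, the letters at the two ends of the current level-$j$ window. Its digit records the position of the current level-$(j-1)$ window within that window. With these rules, the actual blocks above any level are given by (10), where $\tau$ is the time elapsed in the current window of that level.

*Clairvoyant cost.* Every block moves with speed at most one. The travelers therefore pay at most $2n$ per unit time for this motion. During a level-$(j+1)$ window, register $j$ makes at most $2K$ flips in its digit and at most $4n\log(4n)\le K$ flips in its letters. It pays at most $3$ per unit time.

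Live requests are served by instantaneous round trips. Suppose a request arrives in slot $a'$ and is allocated in slot $a$. On its arrival, block $j$ of its traveler is correct. The higher blocks are in error by at most $(a-a'+1)r_j/n$, and the lower blocks by at most $r_{j-1}\le r_j/n$. A request left in the queue at the end of the window is served by any traveler, from a distance of at most $r_j$.

Let $W_a$ be the queue length just before the removal in slot $a$. The round trips in the window cost at most
$$\frac{2r_j}n\sum_{a=0}^{n-1}W_a+2r_jW_{n-1}.$$
Now $W_a$ is the maximum, over $1\le i\le a+1$, of the number of arrivals in the last $i$ slots minus $(i-1)$. Each slot receives an independent Poisson number of arrivals with mean $1/4$, so
$$E[2^{W_a}]\le\sum_{i\ge1}2^{1-i}e^{i/4}<4.$$
By Jensen's inequality $E[W_a]\le2$. The round trips therefore cost at most $8$ per unit time at each level, in expectation.

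In the actual instance, assign each request to the server which visits it in this schedule. By the triangle inequality, the cost is at most the total distance traveled above, plus $1/\Lambda$ per request. The number of arrivals is independent of the sequence of requests, so (1) gives, as the horizon grows,
$$\Lambda J_c\le2n+3n+8n+1\le14n.$$
Together with (11), this yields $M\ge(n/448)J_c$. $\blacksquare$

## 7 Extensions

### 7.1 Comparable metrics and arbitrary processing costs

The instance of Theorem 7 has no processing costs, but its metrics differ greatly. The next result shows that differences in processing costs alone cannot produce a polynomial ratio.

**Theorem 8.** *Suppose $d_i\le\kappa d_j$ for all servers $i,j$, where $\kappa\ge1$. Then, for arbitrary nonnegative processing costs and any number of types,*
$$J(\mu_d)\le2M=O(\log(k\kappa))\,J_c.$$

**Proof.** Repeat the proof of Theorem 1 with $G=g$, $w=\kappa g(m^*,\cdot)$ and $A=\kappa$. Lemma 2 is not needed, since $E[G(m,s)]\ge M$ for all $m$ and $E[w(s)]=AM$. Each $P_i$ contains all the medians, so $d_i(s,P_i)\le w(s)$. Hence $e_i(s)=d_i(s,P_i)$, and (4) still holds. The result is then (5). $\blacksquare$

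### 7.2 Finite horizons and suboptimal medians

Suppose the territories are built from medians $\widetilde m$ with $E[g(\widetilde m,s)]\le\rho M$. Routing each server through its median shows that the first $T$ requests cost at most $2\rho MT+D$ in expectation. By (1) and Theorem 1, with at most $q$ types this is at most
$$C\rho q\log k\,\bigl(E[\mathrm{OPT}_T]+D\bigr)+D.$$
Thus the guarantee holds at every horizon, with an additive term which does not depend on $T$.

### 7.3 Servers in separate spaces

In the generalized $k$-server problem, a request names one point in each of $k$ separate spaces. Distinct requests may then be at distance zero for some servers. Adding $\eta>0$ to all distances between distinct requests preserves equality of types, and changes $M$ and $J_c$ by at most $\eta$. Letting $\eta\to0$ extends Theorem 1 to this case. In particular, for IID requests from a known distribution with finite support, the generalized $k$-server problem has a deterministic decentralized policy with ratio $O(k\log k)$ on arbitrary metric spaces.

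## 8 Conclusion

We compared the decentralized policy of Cogill and Lall with a clairvoyant dispatcher, for IID requests and server-dependent costs. With at most $q$ server types, the worst-case ratio lies between $\Omega\bigl(\log k+\sqrt{q/\log(q+1)}\bigr)$ and $O(q\log k)$. It is $\Theta(\log k)$ for a bounded number of types, and also for a common metric with arbitrary processing costs. For a general fleet, coordination is worth at most a factor of two, while knowledge of the future can be worth a power of $k$.

We have not determined this power, and our bounds leave it between $1/2$ and $1$. We also do not know whether the ratio is $O(\log k)$ when the metrics are arbitrary multiples of a single metric and there are no processing costs.
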